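# Forgetful anglers need not have an equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two anglers fish until a fixed deadline, and only the one who made the latest catch may end the expedition. Karpowicz and Szajowski proposed this stopping game, and they solved the related problem of a single angler by rules which depend on the current state alone. We show that this form of solution does not extend to the game, even if the anglers may randomize and remember almost everything. The catches arrive in two Poisson streams of equal rate. The pay-offs are bounded continuous functions of the total value caught, the rod of the latest catch and the time. Take any law of the fish values from a class which is dense in total variation, and prescribe any rate, however slow, at which old catches are forgotten. We construct smooth pay-offs for which no pair of strategies forgetting at this rate is an exact Nash equilibrium. The class contains a uniform law with three atoms added. In the opposite direction, a Markov equilibrium exists if the law is purely atomic or has a density. For every law, a pure equilibrium exists once each angler keeps one bit that is never erased.

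## 1 Introduction

The "fishing problem", in which an angler decides when to leave the lake, goes back to Starr [14]; see Ferguson [5] for a review. Karpowicz and Szajowski [8] considered an angler with two rods who changes his method once and leaves before a deadline. They limit the number of catches to $K$ and apply dynamic programming. After each catch their optimal rule sets a waiting time, computed from the current time and the value caught. They then let $K\to\infty$ and obtain convergence of the optimal stopping times. They also hand the two rods to competing anglers, and suggest that an equilibrium of this game can be found from two optimal stopping problems.

We ask how far this programme can be carried. Suppose that after the $k$-th catch the anglers know the number and total value of the fish on each rod. Suppose they also remember every catch in detail, except the first $\ell(k)$, where $\ell(k)\to\infty$ as slowly as we please. Our main result, Theorem 2, says that this may not be enough for a Nash equilibrium. It applies to laws of the fish values which combine a density with suitable atoms, and the pay-offs are constructed for the given law and $\ell$. Theorem 1 shows that the obstacle disappears for purely atomic laws, for laws with a density, and when the anglers have one permanent bit.

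Randomized Markov equilibria of non-zero-sum stopping games are known to exist for discounted games on countable Markov chains (Christensen, Lindensjö and Neumann [2]). They also exist for wars of attrition driven by a linear diffusion (Christensen and Schultz [3], Décamps, Gensbittel and Mariotti [4]), although pure ones may not [4]. The closest negative results concern general stochastic games. Levy [9] gave a game of perfect information without stationary or Markov equilibria, where the obstacle is measurability. Further examples are due to Levy and McLennan [11] and Levy [10], and Hellman and Levy [7] studied the role of the orbit relation of the dynamics. These examples exclude stationary or Markov strategies. We know of no earlier stopping game, driven by a Markov process on a finite horizon, which excludes Nash equilibria with long recall. No subgame perfection is assumed below, so the proof must also exclude equilibria supported by threats.

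The idea is to make the moment at which one angler plans to stop reveal a number, which depends on the number revealed next by his opponent. An equilibrium then solves, approximately, a discrete version of Tsirelson's equation [15, 16], and forgetting forces the solution to be non-measurable. The use of a backward recursion with no measurable solution is borrowed from Levy [9]. The idea that finite memory can force Markov behaviour appears in Bhaskar, Mailath and Morris [1]. The positive results adapt standard tools: the threat argument of Mertens and Neyman (see [12], and [6] for threats in stopping games) and the compactness argument of Milgrom and Weber [13].

### 1.1 The expedition of two anglers

The deadline is $t_0=1$. Angler $j\in\{1,2\}$ holds rod $j$. The catches on the two rods form independent Poisson processes of rate 1. The values of the fish are i.i.d. with law $H$ on $(0,\infty)$, independent of these processes. Let $T_k$ be the moment of the $k$-th catch and $\mathfrak z_k$ its rod, with $T_0=0$ and $\mathfrak z_0=1$.

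A *basket* $s=(k_1,k_2,m_1,m_2)$ lists the numbers and total values of the fish on the two rods. We write $m(s)=m_1+m_2$. A fish of value $x$ on rod $j$ adds $e_j(x)$ to the basket, where
$$e_1(x)=(1,0,x,0),\qquad e_2(x)=(0,1,0,x).$$
Let $S_k$ be the basket after $k$ catches, $M_k=m(S_k)$ and $Y_k=(T_k,\mathfrak z_k,S_k)$. With $N(t)$ the number of catches up to time $t$, put $S(t)=S_{N(t)}$, $M(t)=M_{N(t)}$ and $\mathfrak z(t)=\mathfrak z_{N(t)}$.

### 1.2 The pay-offs

At time $t$ only angler $\mathfrak z(t)$ may stop, and at time 1 he must. If angler $j$ stops at time $t$ with total value $m$, then angler $i$ receives $w_i(m,j,t)$. The functions $w_i$ are always bounded and continuous, and $\|w\|$ denotes a common bound. This is the competitive model of [8, Sects. 1.2 and 2.2], with Poisson rods and a second period that brings neither reward nor cost.

We call the pay-offs *regular* if they are $C^\infty$ in $(m,t)$, each derivative is bounded, and
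$$w_i(m,i,t)\le w_i(m,3-i,t).$$
The inequality is the ordering of a war of attrition: each angler prefers the other to stop.

## 2 Strategies and memory

### 2.1 Alarms and equilibria

As in [8, Lemma 1], a stopping rule is described by an alarm which is reset at every catch. Let $U_1,U_2$ be uniform random variables, independent of each other and of the catches.

A *strategy* of angler $i$ is a sequence of Borel functions. The $k$-th function is used when $\mathfrak z_k=i$ and $T_k\le1$. It computes an *alarm* $A_k\in[T_k,1]$ from $(Y_0,\dots,Y_k,U_i)$. The strategy is *pure* if it does not use $U_i$. The game ends at
$$\tau=A_\kappa,\qquad \kappa=\min\{k:A_k<T_{k+1}\}\le N(1),$$
and angler $i$ maximizes $\mathbf E\,w_i(M_\kappa,\mathfrak z_\kappa,\tau)$. The catches do not depend on the play, so the alarms are defined even after the game has ended.

An *equilibrium* is a pair of strategies such that neither angler gains by changing to any other strategy.

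### 2.2 Forgetful strategies

Call $Q_k=(M_k,\mathfrak z_k,T_k)$ the *position*. A strategy is *Markov* if $A_k$ is drawn from a law depending only on $k$ and $Q_k$, with independent lotteries at different catches.

**Definition 1.** A *forgetting rate* is an integer sequence with $0\le\ell(k)\le k$ and $\ell(k)\to\infty$. A strategy is *$\ell$-forgetful* if, for all sufficiently large $k$, its $k$-th function depends only on $(Y_{\ell(k)},\dots,Y_k,U_i)$.

A strategy has *bounded recall* if, for some fixed $r$, it uses only $(Y_{(k-r)^+},\dots,Y_k,U_i)$. All such strategies, including the Markov ones, are $\ell$-forgetful for $\ell(k)=\lfloor k/2\rfloor$.

## 3 Construction of equilibria

For a position $q=(m,j,t)$, an alarm $a\in[t,1]$ and a bounded Borel function $v$, put
$$\Lambda_iv(q,a)=e^{-2(a-t)}w_i(m,j,a)+\int_t^a e^{-2(r-t)}\sum_{j'=1}^2\int v(m+x,j',r)\,H(dx)\,dr. \tag{1}$$
This is the expected result for angler $i$ if the position after the next catch is valued by $v$. It is continuous in $a$, so its least maximizer and least minimizer are Borel functions of $q$.

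### 3.1 Bounded number of catches

Suppose that the game must end at the $K$-th catch at the latest. Put $V^K_{i,K}=w_i$, and $\alpha^K_k(q)=t$ for $k\ge K$. For $k<K$ let $\alpha_k^K(q)$ be the least maximizer of $\Lambda_jV^K_{j,k+1}(q,\cdot)$, and let
$$V^K_{i,k}(q)=\Lambda_iV^K_{i,k+1}\big(q,\alpha_k^K(q)\big).$$
By backward induction, the alarms $\alpha^K_k(Q_k)$ form an equilibrium of the truncated game. In the original game, a deviation from them therefore gains at most
$$2\|w\|\,\mathbf P(N(1)\ge K)\le 2\|w\|\,2^K/K!. \tag{2}$$
On $\{T_n\le1\}$, let $\tau_{n,K}$ be the first of these alarms with index $k\ge n$ that precedes $T_{k+1}$. These moments correspond to the stopping times whose limits give the solution in [8, Sects. 3.2 and 4].

### 3.2 Unbounded number of catches

**Lemma 1.** *Suppose that, along some subsequence of $K$, the alarm $\alpha^K_k(Q_k)$ converges in probability on $\{T_k\le 1\}$ for every $k$. Then there is a pure Markov equilibrium.*

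*Proof.* Pass to a subsequence with almost sure convergence, and let $\alpha_k=\limsup_K\alpha^K_k$ along it. Almost surely $N(1)<\infty$ and $T_{k+1}\ne\alpha_k(Q_k)$ for all $k\le N(1)$. Hence $\kappa$, $\tau$ and the pay-offs converge almost surely to those produced by $(\alpha_k)$. The same holds when one angler uses a fixed deviation. Bounded convergence and (2) finish the proof. ∎

**Theorem 1.** *Let the pay-offs be bounded and continuous.*

*(i) If $H$ is purely atomic, there is a pure Markov equilibrium.*

*(ii) If $H$ has a density, there is a Markov equilibrium.*

*(iii) For every $H$ there is a pure equilibrium in which an angler's alarm depends only on the position and on one flag, which he raises at most once and never lowers.*

*Proof.* (i) After multiplication by $e^{-2t}$, expression (1) is a function of $(m,j,a)$ plus a function of $(m,j,t)$. The least maximizer of a fixed function over $[t,1]$ is nondecreasing in $t$. So $\alpha^K_k(m,j,\cdot)$ is nondecreasing. Only countably many values of $m$ occur. Helly's selection theorem and a diagonal argument give the subsequence required in Lemma 1.

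(ii) Let $\mathcal Q$ be the set of positions, with Lebesgue measure in $m$ and $t$. Regard the point mass at $\alpha_k^K(q)$ as a kernel, and hence as an element of the unit ball in the dual of $L^1(\mathcal Q;C[0,1])$. Along a subsequence these kernels converge weak\*, for every $k\ge1$, to probability kernels $\rho_k(da\mid q)$ carried by $[t,1]$. We may assume that the initial alarms converge too. The limits define Markov strategies.

Finite sums of products are dense in $L^1(\mathcal Q^n;C([0,1]^{n+1}))$. So the product of the kernels with indices $0,\dots,n$ converges against every function in this space. The expected pay-off on $\{\kappa=n\}$ is the integral, against this product, of
$$p_n(q_1,\dots,q_n)\,e^{-2(a_n-t_n)}\,w_i(m_n,j_n,a_n)\prod_{k<n}\mathbf 1_{\{a_k\ge t_{k+1}\}},$$
where $p_n$ is the density of $(Q_1,\dots,Q_n)$. Replace each indicator by a continuous $[0,1]$-valued function which agrees with it when $|a_k-t_{k+1}|\ge\varepsilon$. For any strategies, this changes the integral by at most $4n\varepsilon\|w\|$. As $\kappa\le N(1)$, large $n$ contribute uniformly little. Thus the expected pay-offs converge.

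The same argument applies when one angler uses a fixed pure strategy. His alarms are Borel functions of $(q_1,\dots,q_n)$ and can be inserted in the integrand. By (2), no pure deviation from the limit is profitable, and so no deviation is.

(iii) Let $\Psi_iv(q)$ be the maximum of $\Lambda_iv(q,\cdot)$ if $j=i$, and its minimum otherwise. The operator $\Psi_i$ is a contraction with constant $1-e^{-2}$. Let $v_i$ be its fixed point and $\alpha_i(q)$ the least alarm attaining the extremum. Call $\alpha(q)=\alpha_j(q)$, for $q=(m,j,t)$, the *normal* alarm.

Each angler starts with the normal alarms. The opponent of $i$ raises his flag when $i$ lets a normal alarm pass, that is, when $\mathfrak z_k=i$ and $T_{k+1}>\alpha(Q_k)$. From then on he uses $\alpha_i$.

Let $V_i(q)$ be the expected pay-off under normal alarms. It is the fixed point of the monotone contraction $v\mapsto\Lambda_iv(\cdot,\alpha(\cdot))$. Since $\Lambda_iv_i(q,\alpha(q))\ge v_i(q)$, we have $V_i\ge v_i$.

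Now let $i$ use any strategy. Assign to the $k$-th catch the final pay-off if the game has already ended. Otherwise assign $V_i(Q_k)$ if the opponent's flag is down and $v_i(Q_k)$ if it is up. This sequence is a bounded supermartingale. The only case which needs checking is $j=i$ with the flag down. There the alarm $a$ yields
$$\Lambda_iv_i(q,a)+\int_t^{a\wedge\alpha(q)}e^{-2(r-t)}\sum_{j'}\int (V_i-v_i)(m+x,j',r)\,H(dx)\,dr .$$
Both terms are largest at $a=\alpha(q)$, where their sum is $V_i(q)$. Hence $i$ cannot obtain more than $V_i(Q_0)$. ∎

## 4 Construction of a game without forgetful equilibria

In this section $H$ satisfies the following condition.

**(A)** *The law $H$ is carried by an interval $[1,\bar x]$ and has a non-zero absolutely continuous component. There is $x_*$ with $H(\{x_*\})=0$ such that $H$ is purely atomic above $x_*$, and the differences of its atoms above $x_*$ generate a dense subgroup $G$ of $\mathbb R$.*

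The lower bound 1 only fixes the unit of value. Note that $x_*>1$. Baskets now satisfy $k_j\le m_j\le\bar xk_j$, and "almost every basket" refers to the law of $S(1)$. We fix a forgetting rate $\ell$. Put $i(n)=1$ for odd $n$ and $i(n)=2$ for even $n$.

Consider the basket formed by one fish on rod $j$, followed by the catch of a period of length $\Delta$. Let $\nu_{j,\Delta}$ be its law restricted to the event that the last of all these fish is on rod $j$. This is a subprobability measure.

### 4.1 Pay-offs which enforce a recursion

Suppose that for $n\ge1$ we are given:

- numbers $\eta_n>0$ and $\Delta_n>0$ with $\sum_n\Delta_n\le\frac14$;
- integers $L_n'\ge L_n\ge n$ such that
$$\ell(k)\ge L_n'+2\quad\text{whenever } k\ge L_{n+1}/\bar x; \tag{3}$$
- smooth functions $\phi_n:\mathbb R^2\to[0,\frac12]$ with $\phi_n(m,y)=0$ for $m\notin[L_n,L_n']$.

Write $\nu_n=\nu_{i(n),\Delta_n}$.

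**Lemma 2.** *There are regular pay-offs with the following property. If the game has an equilibrium in $\ell$-forgetful strategies, then there are $n_0$ and Borel functions $c_n:\mathbb R^4\to[0,\frac12]$, $n\ge n_0$, such that*
$$\Big|c_n(s)-\int\phi_{n+1}\big(m(s+s'),c_{n+1}(s+s')\big)\,\nu_{n+1}(ds')\Big|\le\eta_n \tag{4}$$
*for almost every basket $s$ with $k_1,k_2\ge n$ and $m(s)\le L_n'$.*

*Proof.* Take a decreasing sequence $\delta_n>0$ with $\sum_n\delta_n\le\frac1{16}$. Step 4 specifies how small it must be, in terms of the given data only. Choose moments $t_n\uparrow1$ such that, with $t_n^\pm=t_n\pm2\delta_n$, we have $t_{n+1}^--t_n^+=\Delta_{n+1}$. Then $t_1^-\ge\frac12$. Put
$$I_n=[t_n^-,t_n^+],\qquad J_n=[t_n-\delta_n,t_n+\delta_n],$$
$$y_n(t)=(t-t_n)/\delta_n,\qquad h_n(y)=1+\delta_n\big(y-y^2/2\big).$$
Choose smooth functions of $t\in[0,1]$ as follows.

- The function $l_n$ is negative strictly between $J_{n-2}$ and $J_n$ (everywhere to the left of $J_n$ if $n\le2$). On $J_n$ it is at most $h_n(y_n(t))$, with equality when $0\le y_n(t)\le\frac12$. Elsewhere it vanishes.
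- The function $b_n$ has values in $[0,1]$, equals 1 on $[t_n^-,t_{n+1}^-]$, and vanishes outside $[t_n^--\frac12\Delta_n,\ t_{n+1}-\frac32\delta_{n+1}]$.
- The function $\psi_n$ has values in $[0,1]$, equals 1 on $J_n$, and vanishes when $|y_n(t)|\ge\frac32$.

Define
$$\begin{aligned}w_i(m,i,t)&=\sum_{n:\,i(n)=i}\varepsilon_n\,l_n(t),\\ w_i(m,3-i,t)&=\sum_{n:\,i(n)=i}\varepsilon_n\big[2b_n(t)+\psi_{n+1}(t)\,\phi_{n+1}(m,y_{n+1}(t))\big].\end{aligned} \tag{5}$$
Here $\varepsilon_n>0$ is so small that $\varepsilon_{n+2}\le\delta_n\varepsilon_n$ and the $n$-th terms have $C^n$-norm at most $2^{-n}$. At any point, each sum has at most one non-zero term. The pay-offs are regular and vanish at $t=1$. For $i=i(n)$ they have two further properties.

(a) If the opponent stops, angler $i$ receives a nonnegative amount. It equals $2\varepsilon_n$ on $[t_n^-,t^-_{n+1}]$ and $\varepsilon_n\phi_{n+1}$ on $J_{n+1}$.

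(b) From time $t^-_{n+2}$ on, he receives at most $2\delta_n\varepsilon_n$, whoever stops.

Fix an equilibrium in $\ell$-forgetful strategies.

*Step 1: where the game ends.* Almost surely, either $\tau=1$ or the game is ended in some $J_n$ by angler $i(n)$. Indeed, any other stop gives its author a negative pay-off. He can replace all such alarms by 1. By (a), this turns those negative pay-offs into nonnegative ones, and it changes no other outcome.

Let $\Omega_n$ be the event that $\mathfrak z(t)\ne i(k)$ for all $t\in I_k$ and all $k<n$. On $\Omega_n$ we have $\tau>t_n^-$ almost surely.

*Step 2: the effect of forgetting.* Let $\hat y_n=y_n(A_{N(t_n^-)})$ describe the alarm in force at $t_n^-$, and let
$$\Phi_n=\mathbf 1_{\{\mathfrak z(t_n^-)=i(n),\ |\hat y_n|\le1\}}\;\phi_n\big(M(t_n^-),\hat y_n\big).$$
The variable $\Phi_{n+1}$ is defined whether or not the game lasts until $t_{n+1}^-$. It does not depend on the strategy of angler $i(n)$.

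It vanishes unless $N(t_{n+1}^-)\ge L_{n+1}/\bar x$. By (3), for all $n$ from some $n_0$ on, $\Phi_{n+1}$ is therefore a function of $U_{i(n+1)}$ and $(Y_k)_{k\ge L_n'+2}$.

Let $t\in I_n$, and let $s$ be a basket of at most $L'_n+1$ fish. Denote by $\gamma_n(t,s)$ the expectation of $\Phi_{n+1}$ when the catch process starts from $s$ at time $t$. By the Markov property, it is also the conditional expectation given $U_{i(n)}$ and any history of catches which leads to $s$ at time $t$. A catch occurs in $I_n$ with probability at most $8\delta_n$, so
$$|\gamma_n(t,s)-\gamma_n(t_n^+,s)|\le4\delta_n .$$
For baskets with $m(s)\le L_n'$, define
$$c_n(s)=\int\gamma_n\big(t_n^+,s+e_{i(n+1)}(x)\big)\,H(dx).$$
Put $c_n=0$ on the rest of $\mathbb R^4$.

*Step 3: the alarm reveals $c_n$.* For $n\ge n_0$ write $i=i(n)$, $\delta=\delta_n$, $c=c_n(S(t_n^-))$ and
$$B_n=\Omega_n\cap\{\mathfrak z(t_n^-)=i,\ M(t_n^-)\le L_n'\}.$$
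We claim that there are absolute constants $C_0$ and $\delta_0>0$ such that, if $\delta\le\delta_0$,
$$|\hat y_n-c|\le C_0\sqrt\delta\quad\text{a.s. on }B_n. \tag{6}$$

We measure the pay-off of $i$ in units of $\varepsilon_n$. We condition on the $\sigma$-field $\mathcal G$ generated by $U_i$ and the catches up to $t_n^-$. All constants in $O(\cdot)$ are absolute. On $B_n$ the game is almost surely still running at $t_n^-$. Moreover $\hat y_n\ge-1$, since otherwise the game would end just before $J_n$ with positive probability, contrary to Step 1.

First we bound the equilibrium pay-off from above. By Step 1, (a) and (b), it is at most $1+\delta$ if the game ends in $J_n$, at most $\frac12$ if it ends in $J_{n+1}$, and at most $2\delta$ otherwise. If $\hat y_n>1$, the first case requires a catch in $I_n$. The expected pay-off is then at most $\frac12+O(\delta)$.

Suppose instead that $y=\hat y_n\in[-1,1]$, and let $r=(y+2)\delta$ be the time remaining until the alarm. There are three cases.

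1. With probability $1-2r+O(\delta^2)$, no catch precedes the alarm. The pay-off is at most $h_n(y)$.
2. With probability $r+O(\delta^2)$, the next catch precedes the alarm and is on rod $i$. The pay-off is at most $1+\delta$.
3. With the same probability, it precedes the alarm and is on the other rod. Call the play *quiet* if there is no further catch in $I_n\cup I_{n+1}$; this fails with probability at most $16\delta$. In a quiet play, $i$ cannot end the game in $J_n$, and he receives either $\Phi_{n+1}$ or at most $2\delta$. By Step 2, his expected pay-off in this case is at most $c+O(\delta)$.

The expected pay-off is therefore at most
$$(1-2r)h_n(y)+r+rc+O(\delta^2)=W-\frac\delta2(y-c)^2+O(\delta^2), \tag{7}$$
where $W=1+\delta(c^2/2+2c-2)$.

Next, take any $B\in\mathcal G$ with $B\subset B_n$, and let $t^*=t_n+\delta c$. Angler $i$ deviates on $B$. He replaces the alarm in force by $t^*$. At later catches he sets $t^*$ again if it has not passed, and 1 otherwise.

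This is a legitimate strategy. Indeed,
$$B\cap\{N(t_n^-)=k\}=B^k\cap\{T_{k+1}>t_n^-\}$$
up to a null set, where $B^k$ is determined by $(Y_0,\dots,Y_k,U_i)$ and $T_k\le t_n^-<A_k$ on $B^k$. He changes the $k$-th alarm on $B^k$. If $T_{k+1}\le t_n^-$, neither the old nor the new alarm rings. So the play outside $B$ is unchanged.

On $B$ his pay-off is now nonnegative. Consider the same three cases with $y=c$. In case 1 he receives $h_n(c)$. In case 2 he receives $h_n(c)\ge1$ with probability $1-O(\delta)$.

In a quiet play of case 3 he receives at least $\Phi_{n+1}$. For if the opponent stops by time $t_{n+1}^-$, the pay-off is 2 by (a). If he does not, and $\Phi_{n+1}>0$, then the game ends in $J_{n+1}$ with pay-off $\Phi_{n+1}$. In other words, an early reaction only rewards the deviation, and by the time it could be punished it has been forgotten.

Thus the deviation yields at least $W-O(\delta^2)$. As $B$ is arbitrary, the equilibrium yields at least this much, almost surely on $B_n$. For small $\delta$ this excludes $\hat y_n>1$, and comparison with (7) proves (6).

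*Step 4: the recursion.* We require of the sequence $(\delta_n)$ that
$$\delta_n\le\delta_0,\qquad C_0\sqrt{\delta_n}\le\tfrac12,\qquad C_0\sqrt{\delta_{n+1}}\sup_{m,\,|y|\le1}|\partial_y\phi_{n+1}(m,y)|\le\eta_n.$$
By (6) for $n+1$, almost surely on $\Omega_{n+1}$, the variable $\Phi_{n+1}$ is within $\eta_n$ of
$$\mathbf 1_{\{\mathfrak z(t_{n+1}^-)=i(n+1)\}}\,\phi_{n+1}\big(M(t_{n+1}^-),\,c_{n+1}(S(t_{n+1}^-))\big).$$
(On $\Omega_{n+1}\setminus B_{n+1}$ both vanish.)

The event $\Omega_{n+1}$ is determined by the catches up to $t_n^+$, and on it $\mathfrak z(t_n^+)=i(n+1)$. Condition on those catches. On $\Omega_{n+1}\cap\{N(t_n^+)\le L_n'+1\}$ we obtain two functions of $S(t_n^+)$ which differ by at most $\eta_n$. The first is $\gamma_n(t_n^+,\cdot)$.

The event $\Omega_{n+1}$ does not involve the values of the fish. It has positive probability jointly with any counts $k_1,k_2\ge n$ at time $t_n^+$: put one suitable fish just before each of $I_1,\dots,I_n$, and all the others near time 0. So the two functions differ by at most $\eta_n$ at almost every basket with $k_1,k_2\ge n$ and $k_1+k_2\le L_n'+1$. Evaluating them at $s+e_{i(n+1)}(x)$ and integrating with respect to $H$ gives (4). ∎

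### 4.2 Choice of the recursion

We shall use the weights $\phi_n$ to concentrate on baskets of many large fish. Let $\Gamma^+$ be the countable set of finite sums of vectors $e_j(a)$, where $j\in\{1,2\}$ and $a>x_*$ is an atom of $H$. Let $\Gamma$ be the group it generates. Then $(0,0,g,0)\in\Gamma$ for every $g\in G$.

For $\theta>0$ put $\Delta=e^{-\theta x_*}$, and let $\mu_{j,\theta}$ be the probability measure proportional to $e^{\theta m(s)}\nu_{j,\Delta}(ds)$.

**Lemma 3.** *As $\theta\to\infty$:*

*(i) $\mu_{j,\theta}\{s\in\Gamma^+:k_1,k_2\ge L\}\to1$ for every $L$;*

*(ii) $\|\mu_{j,\theta}(\cdot-g)-\mu_{j,\theta}\|\to0$ in total variation for every $g\in\Gamma$.*

*Proof.* Let $X$ have law proportional to $e^{\theta x}H(dx)$. Let $\lambda_j$ be the law of $e_j(X)$, and let $\lambda=(\lambda_1+\lambda_2)/2$. Let $(\pi_k)$ be the Poisson weights with mean $2\Delta\int e^{\theta x}H(dx)$, which tends to infinity. Then $\mu_{j,\theta}$ is proportional to
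$$\pi_0\lambda_j+\tfrac12\,\lambda_j*\lambda_j*\sum_{k\ge0}\pi_{k+1}\lambda^{*k}.$$
Since $\pi_0\to0$ and $\sum_k|\pi_{k+1}-\pi_k|\to0$, it is within $o(1)$ in total variation of $\lambda_j*\lambda_j*P$, where $P=\sum_k\pi_k\lambda^{*k}$.

Under $P$, the numbers of fish of different kinds are independent Poisson variables. The mean number of fish with value below $x_*$ is
$$2\int_{x<x_*}e^{\theta(x-x_*)}H(dx)\to0 .$$
Also $\mathbf P(X<x_*)\to0$. For an atom $a>x_*$, the mean number of fish of value $a$ on either rod is $e^{\theta(a-x_*)}H(\{a\})\to\infty$. This proves (i).

It also proves (ii) for the generators of $\Gamma$, because a Poisson law with large mean is close to its shift by one. The vectors satisfying (ii) form a group. ∎

Write $\langle v\rangle$ for the distance from $v$ to the nearest integer. Starting from $L_0'=0$ and $\Gamma_0=\emptyset$, make the following choices for $n=1,2,\dots$

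1. Choose $L_n\ge n$ such that $\ell(k)\ge L'_{n-1}+2$ for all $k\ge L_n/\bar x$.
2. By Lemma 3, choose $\theta_n\ge n+1$ so that $\mu_n=\mu_{i(n),\theta_n}$ has two properties. First, $\|\mu_n(\cdot-g)-\mu_n\|\le4^{-n}$ for $g\in\Gamma_{n-1}$. Second, $\mu_n(D_n)\ge1-4^{-n}$ for a finite set $D_n\subset\Gamma^+$ of baskets with $k_1,k_2\ge L_n$. Put $\Delta_n=e^{-\theta_nx_*}$.
3. Choose an integer $L_n'\ge\max_{s\in D_n}m(s)+\bar x+1$.
4. By Dirichlet's simultaneous approximation theorem, choose an integer $\xi_n\ge2^n(1+\xi_1+\dots+\xi_{n-1})$ with $\langle\xi_nm(s)\rangle\le4^{-n}$ for all $s\in D_n$.
5. Choose $g_n\in G$ with $|\xi_ng_n-2^{-n}|\le4^{-n}$. Put $\Gamma_n=D_n\cup\{(0,0,kg_n,0):k=0,\dots,2^n\}$.

Then (3) holds and $\sum_n\Delta_n\le\sum_ne^{-n-1}<\frac14$.

Let $\sigma_n:\mathbb R\to[0,1]$ be a smoothed fractional part: it is smooth and 1-periodic, $|\sigma_n'|\le2^n$, and $\sigma_n(v)=v$ on $[2^{-n},1-2^{-n}]$. Let $\chi_n:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[L_n+1,L_n'-1]$ and to 0 outside $[L_n,L_n']$. Put
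$$\beta_n(m)=\tfrac12e^{\theta_n(m-L_n')},\qquad Z_n=\int e^{\theta_nm(s)}\nu_n(ds).$$
The remaining data for Lemma 2 are
$$\phi_n(m,y)=\chi_n(m)\,\beta_n(m)\,\sigma_n\Big(\xi_nm+\frac{y}{Z_{n+1}\beta_{n+1}(m)}\Big),\qquad \eta_n=4^{-n}Z_{n+1}\beta_{n+1}(0). \tag{8}$$

The next lemma is the version of Tsirelson's obstruction that we need.

**Lemma 4.** *Let $E\subset[1,\bar x]$ have positive Lebesgue measure. There are no Borel functions $f_n:\mathbb R\to[0,1]$, $n\ge n_0$, such that for all $n>n_0$*
$$|f_n(x+kg_n)-f_n(x)|\le4^{-n}\qquad(x\in\mathbb R,\ k=0,\dots,2^n), \tag{9}$$
$$\big|f_{n-1}(x)-\sigma_n(\xi_nx+f_n(x))\big|\le4\cdot2^{-n}\qquad\text{for a.e. }x\in E. \tag{10}$$

*Proof.* Suppose they exist. Put $v_n(x)=\xi_nx+f_n(x)$ and $E_n=\{x:\langle v_n(x)\rangle\le2^{-n}\}$. For $0\le k<2^n$ we have $0\le kg_n\le1$, and by (9)
$$|v_n(x+kg_n)-v_n(x)-k2^{-n}|\le2^{-n}.$$
So for each $x$, at most five of the $2^n$ points $x+kg_n$ lie in $E_n$. Integration over $x\in[0,\bar x]$ shows that $E_n\cap[1,\bar x]$ has measure at most $5\bar x2^{-n}$.

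Outside $E_n$ we have $\sigma_n(v_n)\equiv v_n$ modulo 1. Hence (10) gives
$$\int_E\langle f_{n-1}(x)-\xi_nx-f_n(x)\rangle\,dx\le7\bar x\,2^{-n}.$$
Fix $p\ge n_0$ and put $\Xi_n=\xi_{p+1}+\dots+\xi_n$. By the triangle inequality, the function
$$R_n(x)=\langle f_p(x)-\Xi_nx-f_n(x)\rangle$$
satisfies $\int_ER_n\le7\bar x\,2^{-p}$.

Let $d_n=2^{n-1}g_n$. By choices 4 and 5, $d_n\to0$ and $\Xi_nd_n\to\frac12$. By (9),
$$\langle\Xi_nd_n\rangle\le R_n(x)+R_n(x+d_n)+|f_p(x+d_n)-f_p(x)|+4^{-n}.$$
Integrate over $E\cap(E-d_n)$ and let $n\to\infty$. Translation is continuous in $L^1_{\rm loc}$. So the measure of this set tends to $|E|$, and the term containing $f_p$ vanishes in the limit. We obtain $\frac12|E|\le14\bar x\,2^{-p}$, which is false for large $p$. ∎

### 4.3 The main result

**Theorem 2.** *Let $H$ satisfy* (A)*, and let $\ell$ be any forgetting rate. There are regular pay-offs for which no pair of $\ell$-forgetful strategies, pure or randomized, is an equilibrium.*

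*Proof.* Take the pay-offs of Lemma 2 for the data of Section 4.2. Suppose that such an equilibrium exists, and let $c_n$, $n\ge n_0$, be the resulting functions. For $s\in\mathbb R^4$ and $x\in\mathbb R$ define
$$\tilde z_n(s)=\frac{c_n(s)}{Z_{n+1}\beta_{n+1}(m(s))},\qquad u_n(s)=\chi_n(m(s))\,\sigma_n\big(\xi_nm(s)+\tilde z_n(s)\big),$$
$$z_n(s)=\int u_{n+1}(s+s')\,\mu_{n+1}(ds'),\qquad f_n(x)=z_n(e_1(x)).$$
Since $0\le u_{n+1}\le1$, choice 2 gives
$$|z_n(s+g)-z_n(s)|\le4^{-n}\qquad(s\in\mathbb R^4,\ g\in\Gamma_n). \tag{11}$$
In particular (9) holds.

By (8), the integral in (4) equals $Z_{n+1}\beta_{n+1}(m(s))z_n(s)$. Therefore
$$|\tilde z_n(s)-z_n(s)|\le4^{-n} \tag{12}$$
for almost every basket with $k_1,k_2\ge n$ and $m(s)\le L_n'$.

Let $E\subset[1,\bar x]$ be the set where the density of the absolutely continuous component of $H$ is positive. Fix $n>n_0$ and $s'\in D_n$, and put $s=e_1(x)+s'$ with $x\in E$. Then $s$ has at least $n$ fish on each rod and $L_n+1\le m(s)\le L_n'-1$, so $\chi_n(m(s))=1$.

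The basket $s'$ is made of atoms of $H$. So with positive probability, independently of the value $X$ of the first fish on rod 1, we have $S(1)=e_1(X)+s'$. Hence (12) holds at $s$ for $H$-almost every $x$, and thus for Lebesgue-almost every $x\in E$.

For such $x$, choice 4, (11) and (12) give
$$\big\langle \xi_nm(s)+\tilde z_n(s)-\xi_nx-f_n(x)\big\rangle\le3\cdot4^{-n}.$$
As $\sigma_n$ is periodic and $|\sigma_n'|\le2^n$, it follows that
$$\big|u_n(e_1(x)+s')-\sigma_n(\xi_nx+f_n(x))\big|\le3\cdot2^{-n}.$$
Integrate in $s'$ with respect to $\mu_n$. Since $D_n$ is finite and $\mu_n(D_n)\ge1-4^{-n}$, we obtain (10). This contradicts Lemma 4. ∎

**Corollary 1.** *If $H$ satisfies* (A)*, there is a single game with regular pay-offs in which:*

*(i) no equilibrium consists of Markov strategies or of strategies with bounded recall, whatever the bound;*

*(ii) there is no subsequence of $K$ along which $\tau_{n,K}$ converges in probability for every $n$.*

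*Proof.* Part (i) is Theorem 2 with $\ell(k)=\lfloor k/2\rfloor$. For (ii), note that $\tau_{n,K}=\alpha_n^K(Q_n)$ on $\{T_n\le1<T_{n+1}\}$. Given $Q_n$ with $T_n\le1$, this event has probability at least $e^{-2}$. So convergence of $\tau_{n,K}$ in probability implies that of $\alpha^K_n(Q_n)$. Lemma 1 would then give a Markov equilibrium, contrary to (i). ∎

## 5 Examples

**Example 1.** Let the value of a fish be uniform on $[1,2]$ with probability $p$, and equal to each of $3$, $\pi$ and $4$ with probability $(1-p)/3$. For $p=0$ and $p=1$, Theorem 1 gives a Markov equilibrium for all bounded continuous pay-offs. For every $0<p<1$, condition (A) holds with $x_*=5/2$ and $G=\mathbb Z+\pi\mathbb Z$. There are then regular pay-offs for which the anglers have no equilibrium if, after $k$ catches, they have forgotten the details of only the first $\lfloor\log\log k\rfloor$.

**Example 2.** Take any law on $(0,\infty)$ and condition it on a large compact interval. Mix in a small uniform component on that interval. Then add three small atoms above the interval, with differences in irrational ratio. The result satisfies (A) after a change of unit. So the laws to which Theorem 2 applies are dense in total variation.

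**Remark 1.** The examples in [8, Sect. 5] use utilities which are increasing and concave in the value caught. This shape alone does not restore a forgetful equilibrium. Put $\lambda_0=2\int(1-e^{-x})H(dx)$. Then $e^{\lambda_0t-M(t)}$ is a bounded martingale on $[0,1]$. Adding $1+e^2-e^{\lambda_0t-m}$ to every pay-off therefore leaves the equilibria unchanged.

Each $\phi_n$ has compact support in $m$. So the $\varepsilon_n$ can be chosen to make the first two $m$-derivatives of (5) smaller than $e^{-m}$ in modulus. The modified pay-offs are regular, positive, strictly increasing and strictly concave in $m$, and Theorem 2 holds for them.

## 6 Conclusions

The solution for a single angler in [8] depends only on the current state and is a limit of solutions with boundedly many catches. Neither property extends to the game in general, even for Poisson catches, bounded values and smooth pay-offs. No prescribed rate of forgetting guarantees an equilibrium. In the same model, one permanent bit for each angler always does.

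The negative result concerns exact equilibria. By (2), pure Markov $\varepsilon$-equilibria exist for every $\varepsilon>0$. The pay-offs in Theorem 2 depend on $\ell$, and we do not know whether one game can exclude all forgetting rates at once. It also remains open to describe all the laws $H$ for which every game has a Markov equilibrium.
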